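\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\pds}{p_{\textup{ds}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Incentivizing Evaluation with Ground Truth Held in Reserve:\\
Peer Prediction Can Eliminate Spot Checks in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evaluators who are paid for agreeing with one another can coordinate on cheap signals instead of doing the work. The standard remedy is to spot check a constant fraction of their reports against ground truth. Gao, Wright and Leyton-Brown showed that adding known peer-prediction mechanisms to fixed-probability checks does not reduce this fraction. We show that a different combination can reduce it to zero. Each agent submits a provisional report, which is scored against her peers, and a final report. Ground truth is consulted only when the two differ, and only to score the difference.

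We assume risk-neutral agents, finite signals, and a scoring rule that would elicit the truth if every report were checked. With bounded rewards scaled to cover the cost of effort, shirking and lying in the final report are then strictly dominated, whatever the peers know or do. If the agents' signals are also stochastically relevant, a detail-free variant with large enough stakes performs no check in any equilibrium. When cheap signals are commonly observed, stochastic relevance is necessary for these two guarantees to hold together. We also find the exact worst-case trade-off between checks and the range of rewards. For example, if the trusted evaluator is as noisy as an agent and plain spot checking needs probability $p$, then the threshold for the same reward range is $\max\{0,(3p-1)/2\}$.
\end{abstract}

\section{Introduction}

Peer grading, data labeling and reviewing all rely on judgments that are costly to form and hard to verify. We use peer grading as our example. An instructor wants students to read one another's essays and report what they think. A teaching assistant (TA) can grade any essay, but each essay that the TA grades removes part of the reason for using students at all.

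Peer-prediction mechanisms try to do without the TA by scoring reports against one another \citep{prelec,mrz,dg,shnayder}. \citet{gwl} identified a basic obstacle. Students can see features of an essay, such as its title or length, at no cost. By reporting a function of these features they can agree perfectly without reading, and a mechanism that sees only reports cannot tell the difference. Language models now give evaluators a particularly convenient signal of this kind \citep{speakeasy}.

Some access to ground truth is therefore needed, and the question is how much of it must be used. The \emph{peer-insensitive} mechanism checks each essay with a fixed probability and ignores the peers. Above a threshold $\pds$, it makes careful and honest grading optimal whatever the other students do. \citet{gwl} proved that a wide range of peer-prediction mechanisms need a check probability of at least $\pds$, even for a weaker guarantee. They asked whether checks that depend on the reports could do better, and how checks trade off against rewards. \citet{zfl} found the best report-dependent checking probabilities for binary grades and agreement rewards; the TA still grades a constant fraction of the essays. Other mechanisms use a bounded amount of ground truth in total, but a student's incentive then depends on assumptions about how the others behave \citep{dealfaro,goel}.

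We show that one can keep the incentive for effort and honesty that the peer-insensitive mechanism provides, and yet never call the TA in equilibrium. Ask each student for a provisional grade $a$ and a final grade $r$. Let $y$ be a rule for scoring a grade against the TA's grade $t$, and let $z$ be a rule for scoring it against the final grades of the peers. Pay the student in proportion to
\begin{equation}\label{eq:idea}
z(a,\text{peers})\;+\;y(r,t)-y(a,t).
\end{equation}
Her final grade appears only in the term $y(r,t)$, so she chooses it exactly as if she were certain to be checked. She therefore reads the essay and grades it honestly, even if all her peers grade by title. But then her peers are honest too. If $z$ penalizes errors more than $y$ does, her best provisional grade is $a=r$. The last two terms of \eqref{eq:idea} cancel, and her reward can be computed without knowing $t$.

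Call a mechanism \emph{robustly truthful} if working and reporting honestly is strictly better than any alternative, whatever the peers know or do. We work with risk-neutral agents and finite signals, and assume that $y$ would be truthful under certain checking. Our main results are the following.
\begin{enumerate}
\item Any peer-prediction rule that strictly rewards honest signal reports against honest peers can, after scaling, be used in \eqref{eq:idea}. The resulting mechanism is robustly truthful, has a unique equilibrium, and performs no checks in it (Theorem~\ref{thm:amend}).
\item The designer need not know such a rule. A detail-free mechanism with large enough stakes is robustly truthful and never checks in any equilibrium, provided that different signals lead an agent to different beliefs about her peers' signals (Theorem~\ref{thm:universal}). If cheap signals are commonly observed and this condition fails, no mechanism achieves this (Theorem~\ref{thm:iff}).
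\item Fix the range of the rewards, and suppose that a peer rule with range $\kappa$ can match the penalties of $y\in[0,1]$. Then the check probability needed for robust truthfulness falls from $\pds$ to
\[
\max\Bigl\{0,\ \frac{(2+\kappa)\,\pds-1}{1+\kappa}\Bigr\},
\]
and in the worst case over environments no mechanism does better (Theorem~\ref{thm:tradeoff}).
\end{enumerate}
If the TA is as noisy as a student then $\kappa=1$. In that case, whenever the peer-insensitive mechanism needs to check fewer than a third of the essays, we can check none, with the same range of rewards. The second message is essential: with noisy signals, a robustly truthful mechanism that asks only for a grade must check at a constant rate (Theorem~\ref{thm:ds}).

Our lower bounds concern mechanisms that treat each object separately. Our mechanisms require a designer who is committed to checking when an agent amends her report, and they do not protect against binding agreements among the agents.

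\section{Spot-Checking Mechanisms}\label{sec:model}

An object is evaluated by $n\ge2$ risk-neutral agents, indexed modulo $n$. Agent $i$ observes a \emph{low-quality signal} $\ell_i$ for free. She may then \emph{work}, at cost $c>0$, and observe a \emph{high-quality signal} $s_i\in Q$. Her \emph{type} is $\theta_i=(\ell_i,s_i)$. The designer can perform a \emph{check}, which reveals a \emph{trusted report} $t\in T$. All signal sets are finite, and we consider only signals and types that have positive probability.

The \emph{state} $(\theta_1,\dots,\theta_n,t)$ has an arbitrary joint distribution, which the agents know. In particular, low-quality signals may be correlated with one another and with the object's quality. Each $\ell_i$ contains a component $\ell_0$, possibly constant, that all agents observe. The low-quality signals are \emph{common} if $\ell_i=\ell_0$ for every $i$, as in \citet{gwl}. The designer observes neither signals nor effort.

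\begin{definition}[mechanism]
A \emph{mechanism with range $R$} collects from each agent a message $m_i$, which includes a \emph{report} $r_i\in Q$ and may include anything else. It performs a check with probability $\chi(m)$. It then pays each agent a possibly random reward from a fixed interval of finite length $R$. The reward may depend on $m$, on whether there was a check and, if there was, on $t$.
\end{definition}

Write $\pi_i(m,t)$ for the expected reward of agent $i$. Since $t$ matters only after a check,
\begin{equation}\label{eq:lip}
|\pi_i(m,t)-\pi_i(m,t')|\le R\,\chi(m)\qquad\text{for all }t,t'.
\end{equation}
A pure strategy specifies, for each $\ell_i$, whether to work and which message to send given what has been observed. It is \emph{truthful} if it always works and always reports $r_i=s_i$. An \emph{equilibrium} is a Bayes--Nash equilibrium, possibly mixed. A \emph{conjecture} of agent $i$ is any distribution of the others' messages conditional on the state. Conjectures allow for peers who are irrational, who coordinate, or who have information that the designer did not anticipate.

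\begin{definition}[robust truthfulness]
A mechanism is \emph{robustly truthful} if, for every agent, every conjecture, and every pure strategy that is not truthful, some truthful strategy yields strictly higher expected utility.
\end{definition}

In every equilibrium of such a mechanism, all agents are truthful with probability one.

Like \citet{gwl}, we take as given a \emph{spot check rule} $y:Q\times T\to[0,1]$ that would work if every report were checked. For a type $\theta=(\ell,s)$ of agent $i$ and $a\in Q$, define the loss from reporting $a$, and the least value of working, by
\[
L^y_i(\theta,a)=\E[\,y(s,t)-y(a,t)\mid\theta_i=\theta\,],\qquad
\Delta=\min_{i,\ell,a}\ \E[\,y(s_i,t)-y(a,t)\mid \ell_i=\ell\,].
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $\Delta>0$, and $L^y_i(\theta,a)>0$ for every agent $i$, type $\theta=(\ell,s)$ and report $a\ne s$.
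\end{assumption}

We now describe the mechanisms closest to ours.

\paragraph{Peer-Insensitive Mechanisms}
The peer-insensitive mechanism with range $R$ checks with probability $p$, pays $R\,y(r_i,t)$ after a check, and pays a constant otherwise \citep{gwl}. It is robustly truthful exactly when $p$ exceeds
\[
\pds=\frac{c}{R\Delta}.
\]
\citet{zfl} lower the TA's workload by letting $p$ depend on the reports. In both papers truthfulness is a dominant strategy, so Theorem~\ref{thm:ds} below applies.

\paragraph{Mechanisms That Propagate Trust}
\citet{dealfaro} arrange the students in a tree whose root is the instructor. A student has reason to be accurate if those above her are. \citet{goel} propagate estimates of accuracy from a constant number of checked workers. Their guarantee assumes many shared tasks and agents who use the same strategy on every task, which excludes coordination on features of individual objects.

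\paragraph{Mechanisms for Cheap Signals}
\citet{ks} reward costly signals over cheap ones under assumptions about how the signals are ordered. \citet{speakeasy} assume that the designer can sample the cheap signals, and subtract from the peer score a score against those samples. The first and third terms of \eqref{eq:idea} have a similar form. These mechanisms need no ground truth, and for that reason cannot reward effort when the peers' messages are constant.

\paragraph{Mechanisms with Off-Path Messages}
The idea of removing bad equilibria with a message that is attractive only when others misbehave is due to \citet{ma} and \citet{mmt}. \citet{park} deter shirking in teams through peer monitoring that never takes place in equilibrium. In those models the principal can contract on output at no cost, whereas here the only outside evidence is the thing we wish to avoid buying. For tasks with a single correct answer, one can verify only when workers disagree \citep{belenkiy}, but honest agents with noisy signals often disagree. We also borrow three techniques. Paying a difference of scores for revising a report comes from the market scoring rules of \citet{hanson}. Pinning down one part of a message and scoring other parts against it follows \citet{am}. Asking for predictions of others' reports follows \citet{prelec}. To our knowledge, the cancellation in \eqref{eq:idea} and its consequences are new.

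\section{Impossibility of Dominant-Strategy Elicitation with Rare Checks}

We first show why earlier mechanisms with dominant strategies check at a constant rate. An agent whose peers convey no information can be paid for effort only through checks.

\begin{lemma}\label{lem:effort}
Consider a mechanism with range $R$, and a conjecture under which the other agents send a fixed message profile whenever $\ell_i=\ell$. If agent $i$ plays a truthful best response, then the probability of a check given $\ell_i=\ell$ is at least $c/R$.
\end{lemma}
\begin{proof}
Let $p$ be this probability. On seeing $\ell$, the agent could skip the work, draw a fake signal from the law of $s_i$ given $\ell_i=\ell$, and act as though she had observed it. The message profile has the same distribution as before. Hence so do the occurrence of a check and the reward when there is no check. She loses at most $pR$ and saves $c$, so $pR\ge c$.
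\end{proof}

Say that agent $i$'s signal is \emph{$g$-noisy} if $\Pr(s_i=s\mid \ell_i,\theta_{-i})\ge g$ for all $s\in Q$ and all $(\ell_i,\theta_{-i})$. This holds, for every $n$, if $s_i$ is independent of the other signals given the object's quality and takes each value with conditional probability at least $g$.

\begin{theorem}\label{thm:ds}
Suppose that agent $i$'s signal is $g$-noisy and that she has a truthful dominant strategy in a mechanism with range $R$. When she plays it, a check occurs with probability at least $gc/R$, whatever strategies the others play. In particular, this holds for every robustly truthful mechanism whose messages consist only of reports.
\end{theorem}
\begin{proof}
Let $m_i(\ell,s)$ be the dominant strategy. It is a best response to every constant profile $m_{-i}$. By Lemma~\ref{lem:effort}, for each $\ell$ and $m_{-i}$ there is a signal $s$ with $\chi(m_i(\ell,s),m_{-i})\ge c/R$. Conditional on $\ell_i$, $\theta_{-i}$ and the others' messages, that signal occurs with probability at least $g$. For the last claim, such a mechanism has only one truthful strategy, which is therefore dominant.
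\end{proof}

The designer, however, cares only about effort and reports. It does no harm if the rest of an agent's message depends on her beliefs about her peers. Robust truthfulness allows this, and the next section exploits it.

\section{Combining Peer Prediction with Amendments}

A \emph{peer rule} $z$ consists of functions $z_i(a,r_{-i})$ that score $a\in Q$ against the others' reports. For a type $\theta=(\ell,s)$, its loss against truthful peers is
\[
L^z_i(\theta,a)=\E[\,z_i(s,s_{-i})-z_i(a,s_{-i})\mid\theta_i=\theta\,].
\]
We say that $z$ \emph{covers} $y$ if $L^z_i(\theta,a)\ge L^y_i(\theta,a)$ for all $i$, $\theta=(\ell,s)$ and $a\neq s$. It \emph{strictly covers} $y$ if all these inequalities are strict. Any rule whose losses for $a\ne s$ are positive strictly covers $y$ after scaling. If $z$ already covers $y$, then by Assumption~\ref{ass} any factor greater than one suffices.

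An important case is that of an \emph{equally noisy} trusted evaluator, meaning that $t$ and $s_{i+1}$ have the same distribution given $\theta_i$, for each $i$. This holds in the basic model of \citet{zfl}. Then $z_i(a,r_{-i})=y(a,r_{i+1})$ covers $y$.

\begin{definition}[amendment mechanism]
Fix a peer rule $z$ and a scale $\lambda>0$. Each agent $i$ submits a report $r_i\in Q$ together with a \emph{provisional report} $a_i\in Q$. She \emph{amends} if $r_i\ne a_i$. A check is performed if and only if some agent amends. Agent $i$ receives
\[
\lambda\bigl[\,z_i(a_i,r_{-i})+y(r_i,t)-y(a_i,t)\,\bigr].
\]
\end{definition}

If nobody amends, no reward depends on $t$, so this is a valid mechanism. All of our positive results rest on the following observation: an agent can correct her report while keeping whatever she earns from the rest of her message.

\begin{lemma}\label{lem:sep}
Suppose that each agent's message is a pair $(r_i,d_i)$ whose parts can be chosen independently, and that for some functions $h_i$ and some $\lambda>c/\Delta$,
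\[
\pi_i(m,t)=\lambda\,y(r_i,t)+h_i(d_i,m_{-i},t).
\]
Then for each pure strategy that is not truthful, a single truthful strategy does strictly better against every conjecture.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

Once all reports are known to be truthful, the provisional report faces two opposing forces. The term $z_i$ rewards its accuracy and the term $-y$ rewards its inaccuracy. Strict covering says that the first force is stronger.

\begin{theorem}[No checks in equilibrium]\label{thm:amend}
Let $\lambda>c/\Delta$. The amendment mechanism is robustly truthful for every peer rule $z$. If $z$ strictly covers $y$, then two rounds of deleting strictly dominated strategies leave a single profile, in which every agent works and sends $a_i=r_i=s_i$. In this unique equilibrium there are no checks, and agent $i$ is paid $\lambda z_i(s_i,s_{-i})$.
\end{theorem}
\begin{proof}
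See Appendix~\ref{app:amend}.
\end{proof}

For example, let an essay be good or bad with equal probability. Let two students and the TA each perceive its quality correctly with probability $0.9$, independently. Take $y(a,t)=\Ind[a=t]$, so that $\Delta=0.32$. If $c=0.08$ and $R=1$, the peer-insensitive mechanism must check a quarter of the essays. The amendment mechanism with $z_i=1.5\cdot\Ind[a_i=r_{i+1}]$ and $\lambda=2/7$ has the same range and checks none. A student who expects her peer to grade by title copies that grade in her provisional report. She still reads the essay, and amends if she disagrees.

This does not contradict the negative result of \citet{gwl}, in which the check probability is fixed in advance. Nor does it require agents to treat all objects alike. With several independent objects, the mechanism can be run on each, and the same arguments apply after conditioning on the states of the other objects.

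Real classes contain students who ignore incentives. They do not affect the honesty of the others, and they cause the others to request checks only in proportion to the amount of misreporting. That rate is optimal up to a constant factor.

\begin{corollary}\label{cor:lazy}
Let $\lambda>c/\Delta$, let $z$ take values in $[0,\kappa]$, and suppose that $L^z_i(\theta,a)-L^y_i(\theta,a)\ge\gamma>0$ for all $\theta=(\ell,s)$ and $a\ne s$. If agent $i$ best responds in the amendment mechanism to a conjecture with $\Pr(r_{-i}\ne s_{-i})\le\varepsilon$, then she is truthful and amends with probability at most $2\kappa\varepsilon/\gamma$.

Conversely, consider any robustly truthful mechanism with range $R$. If the other agents send fixed messages whenever $\ell_0$ lies in a set of probability $\varepsilon$, then any best response of agent $i$ leads to a check with probability at least $c\varepsilon/R$.
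\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Taking $\varepsilon=1$ shows that robust truthfulness requires a TA who is \emph{prepared} to grade a constant fraction of the essays. If a unique equilibrium is enough, the TA need only be prepared to grade one.

\begin{corollary}\label{cor:one}
Let $N$ publicly numbered objects be evaluated by disjoint groups of agents, with $\lambda>c/\Delta$ and $z$ strictly covering $y$ for each object. Modify the amendment mechanism so that only the first object with an amendment is checked, and agents on all later objects are paid $\lambda z_i(a_i,r_{-i})$. This mechanism never performs more than one check. Iterated strict dominance leaves a single profile, which is truthful and involves no check.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{When Can Spot Checks Be Eliminated?}

If the agents differ from one another and from the TA in unknown ways, the designer may not know a rule that covers $y$. We now remove this requirement, and characterize the environments in which checks can be avoided.

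Let $\beta_i(\theta)$ be the distribution of $s_{-i}$ given $\theta_i=\theta$, viewed as a vector indexed by $Q^{n-1}$. Let $\delta$ be the least Euclidean distance $\|\beta_i(\theta)-\beta_i(\theta')\|$, over all agents $i$ and all pairs of types with the same $\ell_0$ and different high-quality signals. The environment is \emph{stochastically relevant} if $\delta>0$. This is the usual condition from peer prediction \citep{mrz}, taken conditionally on the commonly observed signal.

The idea is to let a neighbor choose each agent's provisional report. The agent predicts her peers' reports. Her neighbor tries to infer her report from that prediction, and the TA is called only if the neighbor is wrong.

\begin{definition}[guessing mechanism]
Fix $\lambda,K>0$. Let $B$ be a finite set of distributions on $Q^{n-1}$ such that every distribution on $Q^{n-1}$ is within distance $1/\sqrt K$ of $B$. Agent $i$ submits a report $r_i\in Q$, a prediction $b_i\in B$, and a guessing rule $f_i:B\to Q$. Put $a_i=f_{i+1}(b_i)$. A check is performed if and only if $a_i\ne r_i$ for some $i$. Agent $i$ receives
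\[
\lambda\Bigl[\,y(r_i,t)-y(a_i,t)-K\|b_i-e(r_{-i})\|^2+\Ind[a_{i-1}=r_{i-1}]\,\Bigr],
\]
where $e(r_{-i})$ is the point mass at $r_{-i}$.
\end{definition}

This mechanism has range $\lambda(2K+3)$. Given $y$, it is detail free apart from the two scale parameters, which need only be large enough.

An agent would like to mislead her neighbor, since she profits when $a_i$ is inaccurate. But this profit is bounded, so the quadratic score keeps her prediction close to her true belief. The neighbor can then decode her signal without error.

\begin{theorem}[Detail-free elicitation]\label{thm:universal}
If $\lambda>c/\Delta$, the guessing mechanism is robustly truthful and has an equilibrium. If in addition the environment is stochastically relevant and $K>8/\delta^2$, then in every equilibrium the probability of a check is zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

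Choosing $K$ too small may cost checks, but it does not affect truthfulness. With common low-quality signals, even a mechanism tailored to the distribution cannot avoid checks in any further environment.

\begin{theorem}[Characterization]\label{thm:iff}
Suppose that the low-quality signals are common. A robustly truthful mechanism with an equilibrium in which the probability of a check is zero exists if and only if the environment is stochastically relevant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iff}.
\end{proof}

\section{How Much Does Peer Prediction Help?}

The peer-insensitive mechanism also checks less when its rewards are larger, so a fair comparison must hold the range $R$ fixed. We measure the usefulness of the peers by a number $\kappa>0$ such that some peer rule with values in $[0,\kappa]$ covers $y$. An equally noisy trusted evaluator gives $\kappa=1$. For $u\ge0$, define
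\[
p^*_\kappa(u)=\frac{(2+\kappa)u-1}{1+\kappa}.
\]

The amendment mechanism divides its range among three terms, of sizes $\kappa$, $1$ and $1$. It can therefore put weight about $R/(2+\kappa)$ on $y(r_i,t)$ without any checks. An ordinary spot check puts weight $R$ on it. Mixing the two gives the first part of the next theorem.

The second part shows that this mixture is optimal in the worst case. Suppose that an agent's peers behave as they would if her signal were ``good'', but her signal is ``bad''. The mechanism must offer her a message that pays well in this situation, or she would not have worked. That message must not tempt an agent who has not worked. It also must not tempt an agent with a ``bad'' signal whose peers are honest. Together these three constraints force its rewards to be widely spread.

\begin{theorem}[Optimal trade-off]\label{thm:tradeoff}
Fix $n\ge2$, $\kappa>0$, $R>0$ and $p\in[0,1]$.
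\begin{enumerate}
\item[(a)] Suppose that a given peer rule with values in $[0,\kappa]$ covers $y$, and that $p>p^*_\kappa(\pds)$. Then there is a robustly truthful mechanism with range $R$ that has an equilibrium and checks with probability $p$ in every equilibrium. In particular, $p=0$ is achievable if $\pds<1/(2+\kappa)$.
\item[(b)] Let $u\in(0,1)$ and $p<p^*_\kappa(u)$. There is an environment with binary signals, a rule $y$ satisfying Assumption~\ref{ass}, a peer rule with values in $[0,\kappa]$ that covers $y$, and a cost $c$ with $\pds=u$, in which no robustly truthful mechanism with range $R$ has an equilibrium with check probability at most $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tradeoff}.
\end{proof}

Since $p^*_\kappa(u)<u$ for every $u<1$, any covering rule, however large its range, strictly reduces the check probability whenever the peer-insensitive mechanism is feasible. Part (b) allows arbitrary messages and full knowledge of the distribution. It does use robustness to peers who have unanticipated information: in the conjectures of the proof, the peers share a noisy observation of $t$.

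\section{Conclusions and Future Work}

Ground truth must be available if effort is to be worthwhile against arbitrary peers. We have shown that it need not be used. Under Assumption~\ref{ass} and stochastic relevance, bounded rewards can make shirking and misreporting strictly dominated while no equilibrium involves a check. When the range of rewards is too small for our mechanism to do this, Theorem~\ref{thm:tradeoff} gives the worst-case number of checks that remain.

Several questions are left open. First, a group that can make binding agreements could simulate the equilibrium messages without working, and a mechanism that never checks those messages cannot notice. It would be useful to know what can be achieved against smaller coalitions. Second, the guessing mechanism uses large messages and a range of order $\lambda/\delta^2$, and we do not know whether a detail-free mechanism needs either. Third, the trade-off in Theorem~\ref{thm:tradeoff} may improve if the designer knows exactly what the peers can observe, or can pool an agent's rewards across objects. Finally, the amendment mechanism asks for only two grades, which makes it simple enough to test in a class.

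\appendix

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Take a pure strategy of agent $i$ that is not truthful. Define a new strategy that always works, reports $s_i$, and sends the $d_i$ that the old strategy would have sent. This is feasible because the new strategy observes everything that the old one does.

Fix any conjecture. The triple $(d_i,m_{-i},t)$ has the same distribution under both strategies, so the expectation of $h_i$ is unchanged. To compare the remaining terms, condition on $\ell_i=\ell$.

If the old strategy does not work at $\ell$, its report is a constant. The new strategy then gains at least $\lambda\Delta-c>0$.

If the old strategy works at $\ell$ and reports $r(\theta_i)$, the new strategy gains
\[
\lambda\,\E[\,L^y_i(\theta_i,r(\theta_i))\mid\ell_i=\ell\,].
\]
By Assumption~\ref{ass} this is nonnegative, and it is positive if some type $(\ell,s)$ misreports.

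Since the old strategy is not truthful, the gain is positive for at least one $\ell$. \qed

\section{Proof of Theorem~\ref{thm:amend}}\label{app:amend}

Apply Lemma~\ref{lem:sep} with $d_i=a_i$ and $h_i=\lambda[z_i(a_i,r_{-i})-y(a_i,t)]$. It shows that the mechanism is robustly truthful and that every strategy that is not truthful is strictly dominated. Delete these strategies.

Now $r_j=s_j$ for every $j$, so agent $i$'s expected utility is
\[
\lambda\,\E[y(s_i,t)]-c+\lambda\,\E[\,z_i(a_i,s_{-i})-y(a_i,t)\,].
\]
This does not depend on the others' provisional reports. A type $\theta=(\ell,s)$ that chooses $a_i=a\ne s$ instead of $a_i=s$ loses $\lambda[L^z_i(\theta,a)-L^y_i(\theta,a)]$, which is positive under strict covering. So the strategy $a_i=r_i=s_i$ strictly dominates every other remaining strategy. In the surviving profile nobody amends, and the two $y$ terms cancel. \qed

\section{Proofs of Corollaries~\ref{cor:lazy} and~\ref{cor:one}}\label{app:cor}

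\begin{proof}[Proof of Corollary~\ref{cor:lazy}]
A best response is truthful by Theorem~\ref{thm:amend}. For a type $\theta=(\ell,s)$, put $\varepsilon_\theta=\Pr(r_{-i}\ne s_{-i}\mid\theta_i=\theta)$. The function $z_i(s,\cdot)-z_i(a,\cdot)$ takes values in $[-\kappa,\kappa]$, so
\[
\E[\,z_i(s,r_{-i})-z_i(a,r_{-i})\mid\theta_i=\theta\,]\ge L^z_i(\theta,a)-2\kappa\varepsilon_\theta .
\]
A provisional report $a\ne s$ is optimal only if the left side is at most $L^y_i(\theta,a)$. This requires $\varepsilon_\theta\ge\gamma/(2\kappa)$. By Markov's inequality, such types have total probability at most $2\kappa\varepsilon/\gamma$.

For the converse, any best response is truthful. Apply Lemma~\ref{lem:effort} to each value of $\ell_i$ whose component $\ell_0$ lies in the given set, and sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
We use induction on $k$. Suppose that, after some rounds of deletion, no agent on objects $1,\dots,k-1$ ever amends. Then the agents on object $k$ have exactly the payoffs of the amendment mechanism, whatever happens on later objects. By Theorem~\ref{thm:amend}, two more rounds leave each of them only the strategy of working and sending $a_i=r_i=s_i$.
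\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

The report $r_i$ enters agent $i$'s reward only through $\lambda y(r_i,t)$. Lemma~\ref{lem:sep} with $d_i=(b_i,f_i)$ therefore gives robust truthfulness. The game is finite, so it has an equilibrium.

Now let $\delta>0$ and $K>8/\delta^2$, and fix any equilibrium. All agents are truthful in it.

\paragraph{Predictions are accurate}
For a type $\theta$ of agent $i$ and any $b\in B$,
\[
\E\bigl[\|b-e(s_{-i})\|^2\mid\theta_i=\theta\bigr]=\|b-\beta_i(\theta)\|^2+1-\|\beta_i(\theta)\|^2 .
\]
Suppose that with positive probability this type submits a prediction $b$ with $\|b-\beta_i(\theta)\|^2>2/K$. Replace it by a point of $B$ within $1/\sqrt K$ of $\beta_i(\theta)$, keeping $r_i$ and $f_i$ fixed. The expected quadratic term of her reward rises by more than $\lambda$. The term $-\lambda y(a_i,t)$ falls by at most $\lambda$, and the other terms do not involve $b_i$. This deviation is profitable, which is a contradiction. So with probability one,
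\begin{equation}\label{eq:close}
\|b_i-\beta_i(\theta_i)\|\le\sqrt{2/K}<\delta/2 .
\end{equation}

\paragraph{Guesses are correct}
Agent $i+1$ knows $\ell_0$, so she can use the following guessing rule. Given $b$, consider the types $\theta$ of agent $i$ with that value of $\ell_0$, choose one that minimizes $\|b-\beta_i(\theta)\|$, and output its high-quality signal.

By \eqref{eq:close}, the belief of the true type is at distance less than $\delta/2$ from $b_i$. By the definition of $\delta$ and the triangle inequality, the belief of every candidate with a different high-quality signal is at distance more than $\delta/2$. This rule therefore gives $a_i=s_i=r_i$ with probability one.

The choice of $f_{i+1}$ affects agent $i+1$'s own reward only through the term $\lambda\Ind[a_i=r_i]$. Since she can make this indicator equal to one with probability one, she does so in equilibrium. This holds for every $i$, so the probability of a check is zero. \qed

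\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Sufficiency follows from Theorem~\ref{thm:universal}. For necessity, suppose that $\delta=0$. Then some agent $i$ has types $\theta=(\ell,s)$ and $\theta'=(\ell,s')$ with $s\ne s'$ and $\beta_i(\theta)=\beta_i(\theta')$. Suppose also that a robustly truthful mechanism has an equilibrium with check probability zero. All agents are truthful in it. Let $\alpha$ and $\alpha'$ be the distributions of the messages sent by $\theta$ and $\theta'$.

The others' messages depend only on $\ell$, on $s_{-i}$ and on independent randomization. They therefore have the same distribution $\eta$ given $\theta$ as given $\theta'$. The check probability is zero under both $\alpha\times\eta$ and $\alpha'\times\eta$, so by \eqref{eq:lip} the expected rewards under these distributions do not involve $t$. Hence a message drawn from $\alpha$ gives both types the same expected reward $v$, and a message drawn from $\alpha'$ gives both the same expected reward $v'$.

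Equilibrium requires $v\ge v'$ for type $\theta$ and $v'\ge v$ for type $\theta'$. So agent $i$ still best responds if type $\theta$ switches to $\alpha'$. She then reports $s'$ after observing $s$. This contradicts robust truthfulness, under which every best response is truthful. \qed

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

\subsection*{Part (a)}

Let $z$ be the given rule. The hypothesis says that $1+(1+\kappa)p>(2+\kappa)\pds$. Choose $\kappa'>\kappa$ for which this inequality still holds with $\kappa'$ in place of $\kappa$. The rule $z'=(\kappa'/\kappa)z$ takes values in $[0,\kappa']$ and strictly covers $y$.

Collect a pair $(r_i,a_i)$ from each agent. With probability $p$, perform a check and pay $R\,y(r_i,t)$. Otherwise, check only if someone amends, and pay
\[
\frac{R}{2+\kappa'}\bigl[\,1+z'_i(a_i,r_{-i})+y(r_i,t)-y(a_i,t)\,\bigr].
\]
All rewards lie in $[0,R]$. The expected reward has the form required by Lemma~\ref{lem:sep}, and the coefficient of $y(r_i,t)$ is
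\[
pR+\frac{(1-p)R}{2+\kappa'}=R\,\frac{1+(1+\kappa')p}{2+\kappa'}>R\,\pds=\frac c\Delta .
\]
The mechanism is therefore robustly truthful. It is finite, so it has an equilibrium. If $p<1$, the argument of Appendix~\ref{app:amend} shows that nobody amends in equilibrium, and so the check probability is $p$. If $p=1$ this is immediate.

\subsection*{Part (b)}

Let $\rho>0$ be small. The constants in $O(\cdot)$ depend only on $n$, $\kappa$ and $R$, and not on the mechanism or the equilibrium.

\paragraph{The environment}
Let $Q=T=\{-1,1\}$, let the low-quality signals be constant, and let
\[
\Pr(s_1,\dots,s_n,t)=2^{-(n+1)}\Bigl(1+\rho\,t\sum_{i}s_i+\frac\rho\kappa\prod_i s_i\Bigr).
\]
This is a distribution with full support when $\rho(n+1/\kappa)<1$. Each $s_i$ is uniform, as is $t$, and
\[
\E[t\mid s_i]=\rho s_i,\qquad \E\Bigl[\prod_{j\ne i}s_j\Bigm| s_i\Bigr]=\frac{\rho}{\kappa}s_i .
\]
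Take $y(a,t)=\Ind[a=t]$ and $z_i(a,r_{-i})=\kappa\,\Ind[a=\prod_{j\ne i}r_j]$. The loss from a wrong report is $\rho$ under both rules, and $\Delta=\rho/2$. So Assumption~\ref{ass} holds and $z$ covers $y$. Set $c=uR\rho/2$, which gives $\pds=u$.

\paragraph{Notation}
Suppose that a robustly truthful mechanism with range $R$ has an equilibrium with check probability at most $p$. Shift the rewards into $[0,R]$. All agents work in this equilibrium. Let $\alpha_j(s)$ be the distribution of agent $j$'s message after signal $s$.

We study agent 1. Write $x=(x_2,\dots,x_n)$ for a profile of the others' signals, and $X=\prod_{j\ge2}x_j$. Suppose that agent 1 sends a message $m$ and each $j\ge2$ independently sends a message from $\alpha_j(x_j)$. Let $w_m(x,t)\in[0,R]$ be her expected reward when the trusted report is $t$, and let $\chi_m(x)$ be the check probability. For $\sigma\in\{-1,1\}$, let $w^\sigma$ and $\chi^\sigma$ be the averages of $w_m$ and $\chi_m$ over $m\sim\alpha_1(\sigma)$. By \eqref{eq:lip},
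\begin{equation}\label{eq:wlip}
|w^\sigma(x,1)-w^\sigma(x,-1)|\le R\,\chi^\sigma(x).
\end{equation}

Let $\E_U$ denote expectation over uniformly random $(x,t)$, and put $\ip{f}{f'}=\E_U[ff']$. Given $s_1=\sigma$, the pair $(s_{-1},t)$ has density
\[
\mu_\sigma(x,t)=1+\sigma\rho t+\sigma\frac\rho\kappa X+\rho t\sum_{j\ge2}x_j
\]
with respect to the uniform distribution. Put $V_\sigma=\ip{w^\sigma}{\mu_\sigma}$. Since agent 1 best responds in equilibrium,
\begin{equation}\label{eq:eq}
\ip{w_m}{\mu_\sigma}\le V_\sigma\qquad\text{for all $m$ and $\sigma$.}
\end{equation}

\paragraph{A conjecture}
Fix $\sigma$. Consider the conjecture under which, given the state, the other agents draw $x$ from $\Pr(s_{-1}=\cdot\mid s_1=\sigma,\,t)$ and send messages from $\alpha_j(x_j)$. It depends on the state only through $t$. If in fact $s_1=\sigma$, then $(x,t)$ has density $\mu_\sigma$. If $s_1=-\sigma$, it has density
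\[
\nu_\sigma=\mu_\sigma\cdot\frac{1-\sigma\rho t}{1+\sigma\rho t}.
\]
Expanding gives, pointwise,
\begin{equation}\label{eq:exp}
\nu_\sigma-\mu_\sigma=-2\sigma\rho t+O(\rho^2),\qquad
\nu_\sigma-\mu_{-\sigma}=2\sigma\frac\rho\kappa X+O(\rho^2).
\end{equation}

Let $W=\sup_m\ip{w_m}{\nu_\sigma}$. Against this conjecture, every strategy that works earns at most $(V_\sigma+W)/2-c$. Sending $m$ without working earns $\ip{w_m}{\mu_\sigma+\nu_\sigma}/2$. Robust truthfulness therefore gives
\begin{equation}\label{eq:rob}
\ip{w_m}{\mu_\sigma}+\ip{w_m}{\nu_\sigma}\le V_\sigma+W-2c\qquad\text{for all }m.
\end{equation}

\paragraph{A message with widely spread rewards}
Put $D_\sigma=\ip{w^\sigma}{\mu_\sigma-\nu_\sigma}$. Averaging \eqref{eq:rob} over $m\sim\alpha_1(\sigma)$ gives
\[
W\ge V_\sigma+2c-D_\sigma .
\]
Choose $m$ with $\ip{w_m}{\nu_\sigma}\ge W-\rho^2$, and write $w=w_m$. By \eqref{eq:rob} we have $\ip{w}{\mu_\sigma}\le V_\sigma-2c+\rho^2$, and by \eqref{eq:eq} we have $\ip{w}{\mu_{-\sigma}}\le V_{-\sigma}$. Hence
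\begin{align}
\ip{w}{\nu_\sigma-\mu_\sigma}&\ge 4c-D_\sigma-2\rho^2,\label{eq:one}\\
\ip{w}{\nu_\sigma-\mu_{-\sigma}}&\ge 2c-D_\sigma+V_\sigma-V_{-\sigma}-\rho^2.\label{eq:two}
\end{align}
Add \eqref{eq:one} to $\kappa$ times \eqref{eq:two}. By \eqref{eq:exp}, the left side of the sum is $2\rho\,\E_U[w\cdot\sigma(X-t)]+O(\rho^2)$. Under the uniform distribution, $\sigma(X-t)$ equals $2$ with probability $1/4$ and is otherwise at most $0$. Since $0\le w\le R$, the left side is at most $\rho R+O(\rho^2)$. Thus
\begin{equation}\label{eq:main}
\rho R\ge(4+2\kappa)c-(1+\kappa)D_\sigma+\kappa(V_\sigma-V_{-\sigma})-O(\rho^2).
\end{equation}

\paragraph{The contribution of checks}
By \eqref{eq:exp} and \eqref{eq:wlip},
\[
D_\sigma=\sigma\rho\,\E_U[\,w^\sigma(x,1)-w^\sigma(x,-1)\,]+O(\rho^2)\le\rho R\,\E_U[\chi^\sigma]+O(\rho^2).
\]
The equilibrium check probability is $\E[\chi^{s_1}(s_{-1})]\le p$. The signal profile $(s_1,\dots,s_n)$ has density $1+O(\rho)$ with respect to the uniform distribution, so $\frac12(\E_U[\chi^{1}]+\E_U[\chi^{-1}])\le p+O(\rho)$. Therefore
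\[
\tfrac12(D_1+D_{-1})\le\rho Rp+O(\rho^2).
\]

Finally, average \eqref{eq:main} over $\sigma\in\{-1,1\}$. The terms $V_\sigma-V_{-\sigma}$ cancel. Substituting $c=uR\rho/2$ and dividing by $\rho R$ gives
\[
1\ge(2+\kappa)u-(1+\kappa)p-O(\rho),
\]
that is, $p\ge p^*_\kappa(u)-O(\rho)$. For sufficiently small $\rho$ this contradicts $p<p^*_\kappa(u)$. \qed

\end{document}
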